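\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nxt}{\mathtt{nxt}}
\newcommand{\upd}{\mathtt{upd}}
\newcommand{\said}{\mathtt{said}}

\title{A Sharp Memory Threshold for Mirror Games\\ Against an Open Book Player}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mirror game of Garg and Schneider, Alice and Bob alternately name numbers from $\{1,\ldots,2n\}$, starting with Alice, and whoever repeats a number loses. Magen and Naor studied an `open book' Alice, whose memory and past coin flips are visible to Bob. They proved, for constant $c\geq 2$, that if she has at most $n/4c$ bits of memory then an exponential time Bob wins with probability about $1-2^{-c/2}$.

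We show that the true threshold is $n$ bits. For every fixed $0<\eps<1$ and all large $n$, a single strategy for Bob beats every open book Alice with at most $(1-\eps)n$ bits of memory with probability at least $1-2^{-\eps^2n/16}$. This Bob is efficient: he uses Alice's strategy as a black box and calls it $O(n^3/\eps)$ times in expectation. A computationally unbounded Bob wins with probability $1-o(1)$ even against an open book Alice with $n-\omega(\log n)$ bits. In the other direction, $n+O(\log n)$ bits are known to keep Alice from ever losing, and we show that with $(1-\eps)n$ bits she can avoid losing with probability $2^{-\eps n-O(\log n)}$.
\end{abstract}

\section{Introduction}

The mirror game is played on the set $[2n]=\{1,\ldots,2n\}$. Alice names a number, then Bob names one, and so on. The first player to name a number that was already used loses, and the game is drawn if all $2n$ numbers are used up. Bob can protect himself with almost no memory: he splits the numbers into pairs and always answers with the partner of Alice's last number.

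Alice has no such shortcut. Garg and Schneider~\cite{GS}, who introduced the game, proved that a deterministic Alice who never loses needs $2(\log 5-2)n-o(n)\approx 0.644n$ bits of memory (logarithms are to base $2$). Secret randomness changes the picture. Given free access to a random matching that is hidden from Bob, she avoids losing with probability $1-O(1/n)$ using $O(\sqrt n\log^2n)$ bits~\cite{GS}. Feige~\cite{Feige} reduced this to $O(\log^3 n)$ bits when the matching comes as a randomly ordered list, and Menuhin and Naor~\cite{MeN} showed how to obtain such a matching from long lived secret random bits or from cryptographic assumptions.

\subsection*{How Much Memory Does an Open Book Alice Need?}

Magen and Naor~\cite{MN} asked what remains of the power of randomness when nothing is hidden. An \emph{open book} Alice may flip coins in every round and reread them later at no cost, but Bob sees her memory and all the coins flipped so far. This is close to the white-box streaming model of Ajtai et al.~\cite{Ajtai}. Magen and Naor showed that Bob wins with probability about $1/2$ against $0.2n$ bits, and with probability about $1-2^{-c/2}$ against $n/4c$ bits, for any constant $c\ge2$. They also described a deterministic Alice who never loses and stores essentially $n$ bits. They left open whether Alice's chances can be made exponentially small, whether Bob can be made efficient, and precisely how much memory she needs.

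We answer these three questions. Say that Alice \emph{survives} if she does not lose, and consider an open book Alice with $n-d$ bits of memory.
\begin{itemize}
\item If $d=\omega(\log n)$, then she survives against a computationally unbounded Bob with probability $o(1)$ (Theorem~\ref{thm-window}). The memory needed to survive with any fixed positive probability is therefore $n\pm O(\log n)$. This improves on the bound of~\cite{GS} for deterministic strategies as well.
\item If $d\geq 50\log n$, then she survives with probability at most $2^{-d^2/16n}$ against a Bob who depends only on $n$ and $d$ and makes an expected $O(n^4/d)$ black box calls to her strategy (Theorem~\ref{thm-main}). This is our main result. For $d=\Omega(n)$ the probability is $2^{-\Omega(n)}$.
\item With $O(\log n)$ additional bits she can survive against every Bob with probability at least $2^{-d}$ (Theorem~\ref{thm-alice}). So when $d=\eps n$ for a fixed $0<\eps<1$, the main result is optimal up to the constant in the exponent. We do not determine how that constant depends on $\eps$.
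\end{itemize}
The first result uses an extension of the Oddtown theorem (Theorem~\ref{thm-town}), which was also asked for in~\cite{MN}. The main result does not depend on it.

\paragraph{Outline of Bob's efficient strategy:}
Bob plays the first half of the game at random. At that point no set has probability much above $2^{-n}$ of being the set $T$ of unused numbers, so Alice's memory cannot identify $T$. Bob must now finish the game without teaching her $T$ through his own moves. Mirror replies teach her nothing, so he looks for pairs of numbers that are both inside $T$ or both outside it. The choice of the pairs must itself depend very little on $T$.

He gets the pairs from Alice. By simulating her, he can sample the first unpaired number $a$ that she would name after he names an unpaired number $b$. This defines a Markov chain that does not depend on $T$. If $b$ has a stationary distribution, then the step from $b$ to $a$ enters $T$ exactly as often as it leaves $T$, and leaving $T$ is essentially a losing move for Alice. Hence either $\{a,b\}$ is very likely a valid pair, or playing $b$ in the real game puts Alice at risk. Bob usually tries the first option and occasionally the second. Since $|T|$ is odd whenever he is to move, an unpaired unused number always remains.

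The random opening is taken from~\cite{MN}; our contribution to that step is a tight estimate. Confusing Alice with two sets that have an even intersection is the idea of~\cite{GS}. Stoeckl~\cite{Stoeckl}, in a white-box lower bound for the missing item problem, used an adversary whose input distribution is a fixed point of the algorithm's response, and measured progress by an $\ell_p$ norm. Our stationary distribution and moment bound are in the same spirit.

\section{Combinatorial Preliminaries}
\subsection{From Oddtown to Many Sets}

Berlekamp's Oddtown theorem~\cite{Ber} implies that among more than $N$ subsets of an $N$-element set, all of even size, some two have an even intersection. The same linear algebra method yields many sets at once. By a \emph{matching} we mean a collection of disjoint pairs.

\begin{theorem}\label{thm-town}
Let $N,c\geq1$ be integers, and let $\cF$ be a family of at least $(N+1)^{2^c}$ subsets of an $N$-element set, all of even size. Then there are distinct $s_1,\ldots,s_c\in\cF$ and a matching $M$ such that every $s_i$ is a union of pairs of $M$. In particular, the union of any number of the $s_i$ has even size.
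\end{theorem}

\begin{proof}
Write $s_I=\bigcap_{i\in I}s_i$, where $s_\emptyset$ is the ground set. For $j=0,\ldots,c-1$ we construct $s_1,\ldots,s_j$ and a family $\cF_j\subseteq\cF\setminus\{s_1,\ldots,s_j\}$ such that
\begin{enumerate}
\item $|s\cap s_I|$ is even for all $s\in\cF_j$ and $I\subseteq\{1,\ldots,j\}$;
\item $|\cF_j|\geq(N+1)^{2^c-2^{j+1}+2}$.
\end{enumerate}
The set $s_{j+1}$ will always be taken from $\cF_j$. Start with $\cF_0=\cF$.

Given $\cF_j$ with $j\leq c-2$, define a symmetric matrix over $\mathbb F_2$, indexed by $\cF_j$, by
$$H(s,s')=\prod_{I\subseteq\{1,\ldots,j\}}\bigl(1+|s\cap s'\cap s_I|\bigr).$$
Each factor is a sum of at most $N+1$ matrices of rank at most one. Expanding the entrywise product shows that $H$ has rank at most $\rho=(N+1)^{2^j}$. By the first property, the diagonal entries of $H$ equal $1$.

Take a maximal subfamily on which $H$ is the identity matrix. It has at most $\rho$ members, and by maximality every $s\in\cF_j$ satisfies $H(s,s')=1$ for some member $s'$. So some member $s_{j+1}$ satisfies $H(s,s_{j+1})=1$ for at least $|\cF_j|/\rho$ sets $s$. Let $\cF_{j+1}$ consist of these sets, except for $s_{j+1}$ itself. The first property holds for $\cF_{j+1}$ by the definition of $H$. Since $\rho\ge2$ and $|\cF_j|\geq\rho^2$, we have $|\cF_{j+1}|\geq|\cF_j|/\rho-1\geq|\cF_j|/\rho^2$, which gives the second.

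Finally pick any $s_c\in\cF_{c-1}$. Now $|s_I|$ is even for every nonempty $I\subseteq\{1,\ldots,c\}$. For such an $I$, the number of elements that belong to $s_i$ exactly when $i\in I$ is $\sum_{J\supseteq I}(-1)^{|J\setminus I|}|s_J|$, which is even. Pairing up the elements within each of these classes gives $M$.
\end{proof}

\section{The Mirror Game with an Open Book}
\subsection{Strategies and configurations}

We use the model of~\cite{MN}, indexed so that Alice's first move may be random too. The game has $n$ rounds, and in round $i$ Alice names $a_i$ and then Bob names $b_i$. An Alice with $m$ bits of memory is given by an initial state $x_0\in\{0,1\}^m$, a state transition function $\upd$ and a next move function $\nxt$. At the start of round $i$ a fresh uniform string $r_i\in\{0,1\}^\ell$ is drawn, and
$$x_i=\upd(b_{i-1},x_{i-1},i,r_1,\ldots,r_i)\in\{0,1\}^m,\qquad a_i=\nxt(x_i,r_1,\ldots,r_i)\in[2n].$$
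Here $b_0$ is a dummy value. The length $\ell$ is arbitrary, and the two functions are arbitrary total functions. Bob knows them, or has black box access to them.

When he chooses $b_i$, Bob sees Alice's \emph{configuration} $\sigma=(i,x_i,r_1,\ldots,r_i)$, but not her future strings. He also knows the set $T$ of unused numbers, which has the odd size $2(n-i)+1$. From this point on, a move is \emph{legal} if it names a member of $T$ that has not been named since. Our strategies for Bob never lose, so against them Alice survives exactly when the game is drawn.

Alice's future behavior is determined by $\sigma$, her future strings and Bob's future moves. In particular, Bob can \emph{simulate} any continuation from $\sigma$, legal or not, by drawing the future strings himself.

\section{Bob's Strategies Against an Open Book Alice}

Both of our strategies begin with the random opening of Section~\ref{sec-opening}. In Section~\ref{sec-window} Bob continues optimally, and we locate the threshold to within $O(\log n)$ bits. In Section~\ref{sec-main} he continues efficiently, and we obtain the exponential bound.

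\subsection{The Random Opening}\label{sec-opening}

Let $t=\lfloor(n-1)/2\rfloor$. In each of the rounds $1,\ldots,t$ Bob names a uniformly random unused number. The \emph{midpoint} is the moment just after Alice's move in round $t+1$.

Fix Alice's strings $r=(r_1,\ldots,r_{t+1})$, and write $\sigma_x=(t+1,x,r)$. Let $\mu(x,T)$ be the probability, over Bob's coins, that Alice reaches the midpoint without losing, her state is then $x$, and the set of unused numbers is $T$. Clearly $\sum_{x,T}\mu(x,T)\leq1$.

\begin{claim}\label{claim-opening}
For all $r$, $x$ and $T$ we have $\mu(x,T)\leq 2n\cdot2^{-n}$.
\end{claim}

\begin{proof}
We may assume that $S=[2n]\setminus T$ has size $2t+1$. Let $i\leq t$, and suppose that the first $2i-1$ numbers named are distinct members of $S$. Then Bob's number in round $i$ lies in $S$ with probability $\frac{2t+2-2i}{2n+1-2i}\leq\frac{t+1-i}{n-i}$. Therefore
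$$\mu(x,T)\leq\prod_{i=1}^{t}\frac{t+1-i}{n-i}=\binom{n-1}{t}^{-1}\leq\frac{n}{2^{n-1}},$$
because $\binom{n-1}{t}$ is the largest of $n$ binomial coefficients whose sum is $2^{n-1}$.
\end{proof}

After the midpoint Bob's play will depend on the past only through the configuration $\sigma$ and the set $T$. If $p(\sigma,T)$ is Alice's probability of surviving from there, then
\begin{equation}\label{eq-total}
\Pr[\text{Alice survives}\mid r]=\sum_{x,T}\mu(x,T)\,p(\sigma_x,T).
\end{equation}
It remains to show that one configuration cannot serve Alice well for many sets $T$.

\subsection{Bob Can Win When Alice Is Slightly Short of $n$ Bits}\label{sec-window}

\begin{tcolorbox}
\textbf{Bob's unbounded strategy}
\begin{enumerate}
\item Play the random opening.
\item Given $\sigma$ and $T$ at the midpoint, continue with a strategy that makes only legal moves and, subject to this, minimizes the probability that Alice survives.
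\end{enumerate}
\end{tcolorbox}

The minimum exists because the game is finite. Denote it by $v(\sigma,T)$.

\begin{claim}\label{claim-few}
For every midpoint configuration $\sigma$ and every integer $c\geq1$, fewer than $(2n+2)^{2^c}$ sets $T$ of size $2(n-t)-1$ satisfy $v(\sigma,T)>1/c$.
\end{claim}

\begin{proof}
Suppose not, and apply Theorem~\ref{thm-town} to the sets $T\cup\{0\}\subseteq\{0,1,\ldots,2n\}$, which have even size. We get distinct $T_1,\ldots,T_c$ with $v(\sigma,T_j)>1/c$, and a matching $M$ such that every $T_j\cup\{0\}$ is a union of pairs of $M$.

Let Bob name the partner of $0$, and from then on answer each of Alice's numbers with its partner. Whichever $T_j$ is the unused set, his moves are legal as long as hers are. The resulting play does not depend on $j$, and Alice survives with $T_j$ only if the set of numbers named from the midpoint to the end of round $n$ is exactly $T_j$. These $c$ events are disjoint. Hence $\sum_jv(\sigma,T_j)\leq1$, a contradiction.
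\end{proof}

\begin{theorem}\label{thm-window}
For every open book Alice with $m$ bits of memory there is a (computationally unbounded) Bob who never loses and against whom, for every integer $c\geq1$, she survives with probability at most
$$\frac1c+2n\,(2n+2)^{2^c}\,2^{m-n}.$$
In particular, if $n-m=\omega(\log n)$ then Bob wins with probability $1-o(1)$.
\end{theorem}

\begin{proof}
Use Equation~(\ref{eq-total}) with $p=v$. The terms with $v(\sigma_x,T)\leq1/c$ contribute at most $1/c$. By Claim~\ref{claim-few} there are at most $2^m(2n+2)^{2^c}$ other terms, and by Claim~\ref{claim-opening} each is at most $2n\cdot2^{-n}$. Averaging over $r$ gives the bound. If $n-m=\omega(\log n)$, then its second term tends to $0$ for every fixed $c$.
\end{proof}

\subsection{An Efficient Bob Who Wins With Overwhelming Probability}\label{sec-main}

Throughout this section $n\geq6$, and $0<g\leq1/4$ is a parameter to be chosen later. After the midpoint Bob builds a matching, one pair at a time.

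\begin{definition}
A \emph{position} is a triple $P=(\sigma,U,M)$, where $\sigma$ is a configuration of some round $i$, the set $U\subseteq[2n]$ has even size, and $M$ is a matching whose pairs lie in $[2n]\setminus U$. A set $T\subseteq[2n]$ \emph{fits} $P$ if $|T|=2(n-i)+1$ and $T\setminus U$ is a union of pairs of $M$.
\end{definition}

The set $U$ holds the numbers that are still unpaired. If $T$ fits $P$, then $|T\cap U|$ is odd. So $U$ is nonempty, and hence $|U|\geq2$. This is where we use the fact that Alice is the first player.

\begin{definition}
Let $P$ be a position and let $b\in U$. A \emph{probe} from $b$ is the following play, starting at $\sigma$ and carried out with no check of legality. Bob names $b$. Whenever Alice names a member of a pair of $M$ that was not yet touched in this probe, Bob names the other member. The probe stops when Alice names any other number, or when Bob has made his move of round $n$.

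If the probe stops with Alice naming a member of $U\setminus\{b\}$, that number is its \emph{endpoint}. Otherwise its endpoint is $\min(U\setminus\{b\})$.
\end{definition}

We write $w$ for the full record of a probe, including $b$ and Alice's strings, and $\said(w)$ for the set of numbers named in it. Neither the probe nor its endpoint depends on $T$.

\begin{observation}\label{obs-probe}
Suppose that $T$ fits $P$, and let $w$ be a probe from $b\in T\cap U$ with endpoint $a$. Then Bob is not the first to make an illegal move in $w$, and exactly one of the following holds.
\begin{enumerate}
\item $w$ is \emph{fatal} for $T$: Alice makes an illegal move.
\item $w$ is \emph{final} for $T$: all moves are legal, round $n$ is completed, and $\said(w)=T$.
\item $w$ is \emph{regular} for $T$: all moves are legal, and the last one is Alice naming $a\in T$.
\end{enumerate}
In the third case $T\setminus\said(w)$ fits the position $P_w$ that consists of Alice's new configuration, the set $U\setminus\{a,b\}$ and the untouched pairs of $M$.
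\end{observation}

\begin{proof}
Every pair of $M$ is contained in $T$ or disjoint from it, so Bob's answer to a legal move is legal. If round $n$ is completed with legal moves, then $2(n-i)+1=|T|$ distinct members of $T$ were named. If the probe stops at a legal move of Alice, then her number is in $T$, differs from $b$, and lies in no pair of $M$, touched or untouched. So it is in $U\setminus\{b\}$. In this case $\said(w)$ consists of $a$, $b$ and the touched pairs, which gives the last statement.
\end{proof}

\begin{tcolorbox}
\textbf{Bob's efficient strategy}

\medskip
\textbf{Phase 1.} Play the random opening. At the midpoint set $U=[2n]$ and $M=\emptyset$.

\medskip
\textbf{Phase 2.} Repeat the following \emph{trial} until the game ends. Here $P=(\sigma,U,M)$ is the current position and $T$ is the current set of unused numbers.
\begin{enumerate}
\item Choose $j\in\{0,\ldots,n-1\}$ uniformly. Let $z_0=\min U$, and for $h=1,\ldots,j$ let $z_h$ be the endpoint of a simulated probe from $z_{h-1}$. Every simulation starts at $P$ and uses fresh randomness. Set $b=z_j$.
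\item Declare the trial \emph{live} with probability $g$, and \emph{dry} otherwise.
\item In a live trial, \emph{reject} if $b\notin T$. Otherwise \emph{accept}, and play a probe $w$ from $b$ against the real Alice. If the game is not over, the new position is $P_w$.
\item In a dry trial, simulate one more probe $w$ from $b$, and let $a$ be its endpoint. \emph{Reject} if exactly one of $a,b$ is in $T$. Otherwise \emph{accept}, remove $a$ and $b$ from $U$, and add the pair $\{a,b\}$ to $M$.
\end{enumerate}
A rejected trial changes nothing.
\end{tcolorbox}

Note that $U$ initially contains the used numbers too, so the first position is determined by $\sigma$ alone. The unused set fits the first position, and this remains true after every trial. By Observation~\ref{obs-probe}, Bob never loses. Each accepted trial either ends the game or decreases $|U|$ by two.

Fix a position $P$ with $U\neq\emptyset$. The \emph{outcome} $\tau$ of a trial consists of its type (live or dry) and the probe $w$. For the analysis, imagine that a rejected live trial also simulates a probe from $b$ and ignores it, and that a real probe is carried to its end even after Alice has lost. Real and simulated probes have the same distribution. Hence \emph{the distribution of $\tau$ depends on $P$ but not on $T$}, and the type is independent of $w$. With respect to this distribution define, for each $T$ that fits $P$,
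\begin{align*}
\alpha(T)&=\Pr[\text{the trial is accepted when the unused set is }T],\\
\phi(T)&=\Pr[b\in T\text{ and }w\text{ is fatal for }T],\\
\kappa(T)&=\Pr[b\in T\text{ and }w\text{ is final for }T].
\end{align*}
The second part of the next claim says that, unless the game is about to end, Bob rejects often only when Alice is at risk.

\begin{claim}\label{claim-accept}
If $T$ fits $P$, then $\alpha(T)\geq g/4$ and
$$\alpha(T)\geq(1-g)\Bigl(1-2\phi(T)-2\kappa(T)-\frac1n\Bigr).$$
\end{claim}

\begin{proof}
Let $a$ be the endpoint of $w$. Extend the Markov chain of Step~1 to $z_0,\ldots,z_n$, independently of $j$. Then $(b,a)$ is distributed as $(z_j,z_{j+1})$. Averaging over $j$ gives a telescoping sum, so
\begin{align*}
\Pr[b\notin T,\,a\in T]-\Pr[b\in T,\,a\notin T]&=\Pr[a\in T]-\Pr[b\in T]\\
&=\frac{\Pr[z_n\in T]-\Pr[z_0\in T]}{n}\leq\frac1n.
\end{align*}
Thus the probability $\lambda$ that exactly one of $a,b$ is in $T$ satisfies
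\begin{equation}\label{eq-split}
\lambda\leq2\Pr[b\in T,\,a\notin T]+\frac1n.
\end{equation}
Let $y=\Pr[b\in T]$, so that $\alpha(T)=gy+(1-g)(1-\lambda)$. By~(\ref{eq-split}) we have $\lambda\leq2y+1/n$. Since $1-g\geq g/2$,
$$\alpha(T)\geq g\Bigl(y+\frac{1-\lambda}2\Bigr)\geq\frac g2\Bigl(1-\frac1n\Bigr)\geq\frac g4.$$
For the second bound, if $b\in T$ and $a\notin T$ then $w$ is not regular for $T$, so it is fatal or final. Hence~(\ref{eq-split}) gives $\lambda\leq2\phi(T)+2\kappa(T)+1/n$, and we use $\alpha(T)\geq(1-g)(1-\lambda)$.
\end{proof}

Let $p(P,T)$ be the probability that Alice survives when Phase~2 is run from position $P$ with unused set $T$. Put
$$k=\frac2g,\qquad\beta=(1-g)\Bigl(1-\frac3n\Bigr),\qquad Z_u=(1+un)\,\beta^{-u}.$$
The following claim is the heart of the proof. It does not use the bound on Alice's memory.

\begin{claim}\label{claim-moment}
For every position $P=(\sigma,U,M)$ with $|U|=2u$,
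$$\sum_{T\text{ fits }P}p(P,T)^k\leq Z_u.$$
\end{claim}

\begin{proof}
We use induction on $u$. If $u=0$ then no set fits $P$, and the sum is empty. Let $u\geq1$.

Call an outcome $\tau$ \emph{safe} for $T$ if it is accepted when the unused set is $T$, and it is not a live trial whose probe is fatal for $T$. This has probability $\alpha(T)-g\phi(T)$. If $\tau$ is safe for $T$, let $q_\tau(T)$ be the probability that Alice survives after this outcome. Otherwise let $q_\tau(T)=0$. Rejected trials change nothing and use none of the real Alice's strings. So the first accepted outcome is distributed as $\tau$ conditioned on acceptance, and
\begin{equation}\label{eq-step}
p(P,T)=\frac{\E_\tau[q_\tau(T)]}{\alpha(T)}.
\end{equation}

We first show that for every fixed outcome $\tau$,
\begin{equation}\label{eq-next}
\sum_{T\text{ fits }P}q_\tau(T)^k\leq Z_{u-1}.
\end{equation}
There are three cases.
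\begin{itemize}
\item The trial is dry. Every $T$ for which $\tau$ is safe fits $P'=(\sigma,U\setminus\{a,b\},M\cup\{\{a,b\}\})$, and $q_\tau(T)=p(P',T)$. Apply the induction hypothesis to $P'$.
\item The trial is live and $w$ stops at a move of Alice. If $\tau$ is safe for $T$, then $w$ is regular for $T$ and $q_\tau(T)=p(P_w,T\setminus\said(w))$. All such $T$ contain $\said(w)$, so the sets $T\setminus\said(w)$ are distinct. If there is any such $T$, apply the induction hypothesis to $P_w$.
\item The trial is live and $w$ completes round $n$. Then $\tau$ can be safe only for $T=\said(w)$, and the sum is at most $1\leq Z_{u-1}$.
\end{itemize}

A probe is final for at most one set, so $\sum_T\kappa(T)\leq1$. Hence at most $n$ sets have $\kappa(T)>1/n$, and they contribute at most $n$ to the sum in the claim.

Consider any other $T$, and abbreviate $\alpha=\alpha(T)$ and $\phi=\phi(T)$. By Claim~\ref{claim-accept}, and since $2(1-g)\leq2-g=(k-1)g$,
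$$\beta\leq\alpha+2(1-g)\phi\leq\alpha+(k-1)g\phi.$$
The weighted inequality of arithmetic and geometric means now gives
\begin{equation}\label{eq-amgm}
(\alpha-g\phi)^{1-1/k}\,\beta^{1/k}\leq\frac{(k-1)(\alpha-g\phi)+\beta}{k}\leq\alpha.
\end{equation}
The random variable $q_\tau(T)$ vanishes outside an event of probability $\alpha-g\phi$. So by~(\ref{eq-step}), H\"older's inequality and~(\ref{eq-amgm}),
$$p(P,T)^k\leq\frac{(\alpha-g\phi)^{k-1}}{\alpha^k}\,\E_\tau\bigl[q_\tau(T)^k\bigr]\leq\frac1\beta\,\E_\tau\bigl[q_\tau(T)^k\bigr].$$
The distribution of $\tau$ is the same for all $T$, so we may sum over $T$ inside the expectation. By~(\ref{eq-next}), and since $\beta\leq1$,
$$\sum_{T\text{ fits }P}p(P,T)^k\leq n+\frac{Z_{u-1}}\beta=n+\bigl(1+(u-1)n\bigr)\beta^{-u}\leq Z_u.$$
\end{proof}

\begin{theorem}\label{thm-main}
Let $n\geq2$, and let $d$ be an integer with $50\log n\leq d\leq n$. Let Bob play the efficient strategy with $g=d/4n$. Then he never loses, and every open book Alice with at most $n-d$ bits of memory loses with probability at least
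$$1-2^{-d^2/16n}.$$
Bob accesses $\upd$ and $\nxt$ only as black boxes. In expectation he makes $O(n^4/d)$ calls to them, and his other work takes time polynomial in $n$ and $\ell$.
\end{theorem}

\begin{proof}
The hypothesis gives $n\geq50$, and then $n\geq50\log50>132$. Write $\eps=d/n$, so that $g=\eps/4$ and $1/k=\eps/8$. Since $1-y\geq4^{-y}$ for $0\leq y\leq1/2$, we have $(1-3/n)^{-n}\leq64$. By convexity, $(3/4)^\eps\leq1-\eps/4=1-g$. Therefore
$$Z_n\leq64(1+n^2)(4/3)^{d}\leq66n^2(4/3)^{d}.$$

Fix $r$, and let $P_x=(\sigma_x,[2n],\emptyset)$. We apply, in order, Equation~(\ref{eq-total}), H\"older's inequality with $\sum\mu(x,T)\leq1$, and Claims~\ref{claim-opening} and~\ref{claim-moment}:
\begin{align*}
\Pr[\text{Alice survives}\mid r]&=\sum_{x,T}\mu(x,T)\,p(P_x,T)
\leq\Bigl(\sum_{x,T}\mu(x,T)\,p(P_x,T)^k\Bigr)^{1/k}\\
&\leq\bigl(2n\cdot2^{-n}\cdot2^{n-d}\cdot Z_n\bigr)^{1/k}
\leq\bigl(132n^3(2/3)^{d}\bigr)^{\eps/8}.
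\end{align*}
Now $132n^3\leq n^4\leq2^{0.08d}$ and $2/3\leq2^{-0.58}$. So the last expression is at most $(2^{-d/2})^{\eps/8}=2^{-d^2/16n}$. Averaging over $r$ proves the probability bound.

At most $n$ trials are accepted. By Claim~\ref{claim-accept}, the expected number of trials needed for each acceptance is at most $4/g=16n/d$. A trial involves at most $n$ probes, each of at most $n$ rounds. This gives $O(n^4/d)$ calls in expectation, and the remaining work is sampling and bookkeeping.
\end{proof}

\section{Alice's Side}

The next strategy shows that the memory bound in Theorem~\ref{thm-window} is tight up to $O(\log n)$ bits, and that Theorem~\ref{thm-main} cannot give more than an exponential decay. The case $d=0$ is the strategy of Magen and Naor~\cite{MN}. We merely replace $d$ of its bits by guesses.

\begin{theorem}\label{thm-alice}
For every integer $0\leq d\leq n$ there is an open book Alice with $n-d+2\lceil\log2n\rceil$ bits of memory who survives against every Bob with probability at least $2^{-d}$. For $d=0$ she is deterministic.
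\end{theorem}

\begin{proof}
Call $\{2j-1,2j\}$ the $j$th pair. Alice stores her next move, a pointer $j$, and one bit for each of the first $n-d$ pairs, recording whether it has been touched. She starts with $j=1$ and names $1$. If Bob names a number other than $2j$, she answers with its partner. If he names $2j$, she advances the pointer, one pair at a time, to the first pair that she believes to be untouched, and names its odd member. (If she finds none, she plays arbitrarily from then on.) For the first $n-d$ pairs her belief is the stored bit. For the others it is a guess, made with a fresh fair coin.

Suppose that all her guesses are right and Bob's moves are legal. Then after each of her moves the pairs before the pointer are fully used, only the odd member of the $j$th pair is used, and each later pair is fully used or untouched. If Bob names $2j$ and the game is not over, an untouched pair exists and she finds it. So all her moves are legal.

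She makes at most $d$ guesses, since the pointer only moves forward. Each coin is drawn after Bob's last move, so each guess is right with probability $1/2$ given everything that precedes it. Hence all are right with probability at least $2^{-d}$.
\end{proof}

\begin{corollary}
Let $\pi(n,m)$ be the supremum, over open book strategies with $m$ bits of memory, of the survival probability that Alice guarantees against every Bob.
\begin{enumerate}
\item For fixed $0<\delta\leq1$, the least $m$ with $\pi(n,m)\geq\delta$ is $n\pm O_\delta(\log n)$.
\item For fixed $0<\eps<1$ and all large $n$,
$$2^{-\eps n-O(\log n)}\leq\pi\bigl(n,\lfloor(1-\eps)n\rfloor\bigr)\leq2^{-\eps^2n/16}.$$
\end{enumerate}
\end{corollary}

\begin{proof}
For the first part use Theorem~\ref{thm-window} with $c=\lceil2/\delta\rceil$ and Theorem~\ref{thm-alice} with $d=0$. For the second use Theorem~\ref{thm-main} with $d=\lceil\eps n\rceil$ and Theorem~\ref{thm-alice} with $d=\lceil\eps n\rceil+2\lceil\log2n\rceil$.
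\end{proof}

\section{Further Work}

\noindent\textbf{The exact exponent:}
With $(1-\eps)n$ bits, the exponent of Alice's survival probability lies between $\eps^2n/16$ and $\eps n+O(\log n)$. Is the guessing strategy of Theorem~\ref{thm-alice} essentially optimal?

\medskip\noindent\textbf{Efficiency close to the threshold:}
The bound of Theorem~\ref{thm-main} on Alice's survival tends to $0$ only when $d=\omega(\sqrt n)$, whereas an unbounded Bob needs only $d=\omega(\log n)$. We do not know whether an efficient Bob can win with probability $1-o(1)$ in the range between the two.

\medskip\noindent\textbf{Smaller towns:}
The exponent $2^c$ in Theorem~\ref{thm-town} makes the convergence in Theorem~\ref{thm-window} slow. How many sets are really needed?

\end{document}
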